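# Functional Sliced Inverse Regression in a Reproducing Kernel Hilbert Space: the Minimax Cost of Normalizing the Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Lian (2020) state that functional sliced inverse regression estimates an index of unit reproducing kernel Hilbert space norm, in prediction risk, at the rate of functional linear regression. We show that no estimator has this property under their assumptions. For Gaussian single-index models the minimax risk tends to an explicit positive constant, and no rate holds even pointwise. We then find the minimax rates under a source condition of order $\nu\in(0,1/2]$, with slice probabilities and inverse regression eigengaps bounded below. If the eigenvalues of the transformed covariance decay like $k^{-2r}$ and only the principal component scores have bounded kurtosis, the rate is $n^{-8r\nu/(2r+4r\nu+1)}$. It is slower than the regression rate for every $\nu<1/2$, and bias correction cannot improve it. If all projections have bounded kurtosis, we obtain the minimax rate for every summable spectrum, with unknown eigenfunctions. For polynomial decay and $\nu<1/2$ it is strictly faster than the first rate.

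*Key words and phrases:* Functional data; Minimax lower bound; Quadratic functional; Sliced inverse regression.

## 1. Introduction: the direction and the scale of a functional index

Let $X\in L_2[0,1]$ be a centered process with covariance operator $\Gamma$. Suppose that $Y$ depends on $X$ only through $\langle\beta_1,X\rangle,\ldots,\langle\beta_M,X\rangle$. Sliced inverse regression (Li, 1991) was adapted to this setting by Ferré and Yao (2003). For the span of the $\beta_j$, functional sliced inverse regression (FSIR) attains the rates of functional linear regression (FLR) under conditions on the principal components. See Cui and Lian (2018) and, for minimax optimality, Chen et al. (2023).

Cai and Yuan (2012) studied FLR with the slope in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Wang and Lian (2020) carried this approach over to FSIR and weakened its moment condition. Their Theorem 1 states that $\beta_j$, normalized by $\|\beta_j\|_{\mathcal H_K}=1$, is estimated in prediction risk at the FLR rate, uniformly over the unit sphere.

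The normalization plays different roles in the two problems. In FLR the response determines the scale of the slope. In FSIR an unknown link absorbs the scale, and the data speak most directly about the index with unit variance. Converting it to unit RKHS norm requires a quadratic functional that is discontinuous in the prediction norm. We determine the cost of this conversion.

1. With eigenvalues $k^{-2r}$ and the recommended tuning, the estimator of Wang and Lian is inconsistent at every model that satisfies their assumptions and has an atomless index (Theorem 1). Their rate does hold for the direction.
2. Without further smoothness, no estimator has any rate, uniform or pointwise, even for Gaussian predictors (Theorem 2).
3. Under their moment condition, polynomial decay and the source and gap condition (C3) below, a retuned version of their estimator is minimax. Its rate is slower than the FLR rate when the source exponent is below $1/2$ (Theorem 3).
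4. Under (C3) and the moment condition of Cai and Yuan, a different estimator is minimax for every summable spectrum (Theorem 4).

For polynomial decay the two moment conditions give the same FLR rate. Theorems 3 and 4 show that in FSIR they can differ by a power of $n$.

Our closest technical antecedents concern quadratic functionals (Bickel and Ritov, 1988; Fan, 1991). Ritov and Bickel (1990) showed that such functionals may admit no rate. For inverse problems, Butucea and Meziani (2011) treat a known operator, Kroll (2019) treats noisy eigenvalues with known eigenfunctions, and Breunig and Chen (2021) treat instrumental variables with a given sieve. The quantity $\Psi_n$ in Theorem 4 is the sequence model rate of the first two papers. We show that it remains sharp with unknown eigenfunctions, four moments and no regularity of the spectrum. Theorem 3 departs from this literature, in which bias correction improves on the plug-in rate for mildly ill-posed problems. Here the plug-in rate is optimal, as a pair of models with identical spectra shows.

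Section 2 describes the estimators, Section 3 states the results, and Section 4 evaluates them in examples. Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1 FSIR in an RKHS

Put $Z=K^{1/2}X$ and
$$T=K^{1/2}\Gamma K^{1/2}=\sum_k s_k\,\psi_k\otimes\psi_k,\qquad s_1\ge s_2\ge\cdots>0,$$
where $(f\otimes g)u=\langle g,u\rangle f$. The standardized scores are $\xi_k=\langle\psi_k,Z\rangle/\sqrt{s_k}$. For $\beta=K^{1/2}f$ we have $\|\beta\|_{\mathcal H_K}=\|f\|$ and $E\langle\beta,X\rangle^2=\|f\|_T^2:=\langle f,Tf\rangle$.

Let $Y\in\{1,\ldots,H\}$, $U_h=1\{Y=h\}$, $p_h=EU_h>0$ and $\mu_h=E[U_hZ]$. Then $V=\mathrm{Var}(E[Z|Y])=\sum_hp_h^{-1}\mu_h\otimes\mu_h$. The targets are $\beta_j=K^{1/2}f_j$, where $f_j$ is the unit eigenfunction of $T^{-1}V$ for its $j$th largest eigenvalue $\alpha_j$. The loss is the prediction risk up to sign,
$$L(\hat f,f_j)=\min_{c=\pm1}\|c\hat f-f_j\|_T^2 .$$
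We call $\sigma_j=\|f_j\|_T$ the *scale* and $\theta_j=f_j/\sigma_j$ the *direction*. Since
$$L(\hat f,f_j)\ge(\|\hat f\|_T-\sigma_j)^2,\tag{2.1}$$
a lower bound for the scale is also a lower bound for the index.

Write $T_n,\hat p_h,\hat\mu_h,\hat V$ for the sample versions. The estimator of Wang and Lian is the $j$th unit eigenfunction $\hat f_j^\lambda$ of $(T_n+\lambda I)^{-1}\hat V$.

As they do, we pass to a Euclidean eigenvalue problem. Under (C1) below, their Proposition 2 gives $\mu_h=Tg_h$ with $g_h\in\mathrm{span}(f_1,\ldots,f_M)$. The $\theta_j$ are $T$-orthonormal, so $g_h=\sum_j\langle\theta_j,\mu_h\rangle\theta_j$. Define
$$A_{hh'}=\frac{\langle g_h,Tg_{h'}\rangle}{\sqrt{p_hp_{h'}}},\qquad G_{hh'}=\langle g_h,g_{h'}\rangle .$$
The vectors $w_j\in\mathbb R^H$ with entries $\langle\theta_j,\mu_h\rangle/\sqrt{p_h\alpha_j}$ are orthonormal, and $A=\sum_j\alpha_jw_jw_j^\top$. With $c_{jh}=w_{jh}/\sqrt{p_h}$,
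$$\sum_hc_{jh}g_h=\sqrt{\alpha_j}\,\theta_j,\qquad f_j=\frac{\sum_hc_{jh}g_h}{(c_j^\top Gc_j)^{1/2}},\qquad\sigma_j^2=\frac{\alpha_j}{c_j^\top Gc_j}.\tag{2.2}$$

### 2.2 Estimating the scale separately

Our second estimator uses one dimension $k_1$ for the $g_h$ and another, $k_2$, for $G$. Split the data into three parts of size $m=\lfloor n/3\rfloor$, and let $\kappa$ be the kurtosis bound of Section 3. From the first part compute
$$\hat T=\frac1m\sum_iZ_i\otimes Z_i\,1\{\|Z_i\|^2\le4\kappa\,\mathrm{tr}\,T\}=\sum_l\hat s_l\,\hat\psi_l\otimes\hat\psi_l .$$
For a dimension $k$, put $B=\sum_{l\le k}\hat s_l^{-1}\hat\psi_l\otimes\hat\psi_l$ and $i_0=\lceil1400\kappa k\rceil$. On another part, run the stochastic approximation recursion (Robbins and Monro, 1951)
$$g_h^{(i)}=g_h^{(i-1)}+\frac9{i+i_0}\bigl(U_{ih}-\langle g_h^{(i-1)},Z_i\rangle\bigr)BZ_i,\qquad g_h^{(0)}=0.\tag{2.3}$$

Let $\tilde g_h$ be the last iterate on the second part with $k=k_1$. Let $g_h'$ and $g_h''$ be the last iterates on the second and third parts with $k=k_2$. Set $\tilde G_{hh'}=\langle g'_h,g''_{h'}\rangle$. Let $\tilde A_{hh'}$ be $(\hat p_h\hat p_{h'})^{-1/2}$ times the average over the third part of
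$$U_{h'}\langle\tilde g_h,Z\rangle+U_h\langle\tilde g_{h'},Z\rangle-\langle\tilde g_h,Z\rangle\langle\tilde g_{h'},Z\rangle.\tag{2.4}$$
Substituting $\tilde g_h$, $\tilde G$, $\hat p_h$ and the eigenpairs of $\tilde A$ in (2.2) defines $\tilde f_j$ and $\tilde\sigma_j$. Undefined expressions are set to zero.

## 3. Convergence rates for the normalized index

We use the following conditions.

**(C1)** $EX=0$, $E\|X\|^4<\infty$, and $K$ and $\Gamma$ are positive definite. The nonzero eigenvalues of $T^{-1}V$ are $\alpha_1>\cdots>\alpha_M$. Given $\langle\beta_1,X\rangle,\ldots,\langle\beta_M,X\rangle$, the response is independent of $X$, and the conditional mean of $X$ is linear in these indices.

**(C2)** $E\xi_k^4\le\kappa$ for all $k$.

**(C2′)** $E\langle v,Z\rangle^4\le\kappa\|v\|_T^4$ for all $v$.

**(C3)** $\|T^{-\nu}f_j\|\le R$, $p_h\ge\gamma$ and $\alpha_j-\alpha_{j+1}\ge\gamma$ for all $h$ and all $j\le M$, with $\alpha_{M+1}=0$.

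Wang and Lian assume (C1), (C2) and eventual convexity of $(s_k)$. The stronger condition (C2′) is that of Cai and Yuan. Our first two results do not use (C3).

**Theorem 1.** *Assume (C1), (C2) and $s_k=k^{-2r}$ with $r>1/2$. Take $\lambda=n^{-2r/(2r+1)}$, the value prescribed by Wang and Lian.*

*(i) If $\langle\beta_j,X\rangle$ has no atoms, then $\liminf_nP\{L(\hat f_j^\lambda,f_j)\ge c\}>0$ for some $c>0$.*

*(ii) If $X$ is Gaussian, then in probability*
$$L(\hat f_j^\lambda,f_j)\to\sigma_j^2\Bigl\{1-\Bigl(1+D_r\sigma_j^2\,\frac{1-\alpha_j}{\alpha_j}\Bigr)^{-1/2}\Bigr\}^2>0,\qquad D_r=\frac{\pi}{4r^2\sin(\pi/(2r))}.$$

*(iii) The direction satisfies $L(\hat f_j^\lambda/\|\hat f_j^\lambda\|_T,\theta_j)=O_p(\lambda)$.*

Changing the estimator does not restore the rate. Let $X$ be Gaussian and let $N\sim N(0,1)$. Fix measurable functions $\pi_h\ge0$ that sum to one, with $E\pi_h(N)>0$ for all $h$ and $E[N\pi_h(N)]\ne0$ for some $h$. For $\|f\|=1$, define $P_f$ by
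$$P_f(Y=h\mid X)=\pi_h\bigl(\langle f,Z\rangle/\|f\|_T\bigr).$$
These models satisfy (C1) and (C2′) with $M=1$ and $f_1=f$, and they share the same $p_h$ and $\alpha_1$. The model $Y=\mathrm{sign}\langle\beta,X\rangle$ is an example.

**Theorem 2.** *Let $K$ and $\Gamma$ be positive definite, and allow estimators to depend on $\Gamma$ and on the $\pi_h$.*

*(i) The risk $\inf_{\hat f}\sup_{\|f\|=1}E_fL(\hat f,f)$ is at least $s_1/4$ for every $n$, and it converges to $s_1/4$.*

*(ii) For any estimators $\hat f_n$ and any positive $\epsilon_n\to0$, the set of $f$ with $L(\hat f_n,f)=O_p(\epsilon_n)$ under $P_f$ is meagre in the unit sphere.*

We therefore add (C3). Fix a positive definite kernel $K$ and a positive definite covariance $\Gamma_0$, and let $(s_k)$ be the eigenvalues of $T_0=K^{1/2}\Gamma_0K^{1/2}$. Fix also
$$1\le j\le M<H,\quad0<\nu\le\tfrac12,\quad\kappa>3,\quad R>s_M^{-\nu},\quad0<\gamma\le16^{-M-1}/H .$$
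Let $\mathcal P_\nu$ consist of the laws satisfying (C1), (C2) and (C3) for which $T$ has the eigenvalues $(s_k)$. The eigenfunctions are unknown. Let $\mathcal P'_\nu$ be the subclass satisfying (C2′).

We call $\epsilon_n$ the minimax rate if some estimator has loss $O_p(\epsilon_n)$ uniformly over the class, and $\inf\sup P(\text{loss}\ge c\epsilon_n)\ge1/3$ for some $c>0$ and all large $n$.

**Theorem 3.** *Let $s_k\asymp k^{-2r}$ with $r>1/2$, and put $q=2r(1+2\nu)$. The minimax rate for $f_j$ over $\mathcal P_\nu$ is*
$$n^{-8r\nu/(q+1)} .$$
*It is attained by $\hat f_j^\lambda$ with $\lambda=n^{-2r/(q+1)}$. The lower bound also holds for $\sigma_j$ under squared error.*

The lower bound uses the freedom that (C2) leaves in the joint law of the scores. A normalized sum of $d$ scores can vanish outside an event of probability of order $d^{-2}$, and the index can be of size $\sqrt d$ on that event. Their covariance is then as hard to estimate as $d$ ordinary coefficients together.

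Condition (C2′) excludes such laws. Define
$$v_k=\frac1{n^2}\sum_{l\le k}s_l^{-2}+\frac{s_k^{2\nu-1}}n,\qquad\Lambda_n=\max_k\min\Bigl\{s_k^{1+2\nu},\frac kn\Bigr\},\qquad\Psi_n=\max_k\min\{s_k^{4\nu},v_k\}.$$
Let $k_1$ be the largest $k$ with $k/n\le s_k^{1+2\nu}$, and let $k_2$ be the largest $k$ with $v_k\le s_k^{4\nu}$. Both exist for large $n$.

**Theorem 4.** *For every summable spectrum $(s_k)$, the minimax rate over $\mathcal P'_\nu$ is $\Lambda_n+\Psi_n$ for $f_j$, and $\Psi_n$ for $\sigma_j$ under squared error. These rates are attained by $\tilde f_j$ and $\tilde\sigma_j$. The lower bounds already hold for Gaussian predictors with known covariance.*

## 4. Examples

### 4.1 A probit model

Let $X$ be Gaussian, $s_k=k^{-2}$ and $f_1=\psi_1$. Take $Y=\mathrm{sign}(\langle\beta_1,X\rangle+\epsilon)$ with independent standard normal $\epsilon$. Then $\sigma_1=1$, $\alpha_1=1/\pi$ and $D_1=\pi/4$. With the tuning of Theorem 1, the estimator converges in prediction norm, up to sign, to about $0.61f_1$. Its loss tends to about $0.15$.

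### 4.2 Polynomial and exponential decay

If $s_k\asymp k^{-2r}$, then $\Psi_n\asymp n^{-8r\nu/(q+1/2)}$, while $\Lambda_n\asymp n^{-q/(q+1)}$ is the usual FLR rate. Table 1 compares the exponents.

*Table 1. Exponent $a$ of the minimax rate $n^{-a}$. The numerical columns have $r=1$.*

| | General $r$ | $\nu=1/8$ | $\nu=1/4$ | $\nu=7/16$ | $\nu=1/2$ |
|---|---|---|---|---|---|
| FLR | $\frac q{q+1}$ | 5/7 | 3/4 | 15/19 | 4/5 |
| FSIR under (C2′) | $\min\{\frac q{q+1},\frac{8r\nu}{q+1/2}\}$ | 1/3 | 4/7 | 15/19 | 4/5 |
| FSIR under (C2) | $\frac{8r\nu}{q+1}$ | 2/7 | 1/2 | 14/19 | 4/5 |

For $0<\nu\le1/2$, FSIR matches FLR under (C2) only at $\nu=1/2$. Under (C2′) it does so exactly when $16r\nu^2+6\nu\ge4r+1$.

The rate $n^{-2r/(2r+1)}$ stated by Wang and Lian is attainable under (C2) exactly when $\nu\ge(2r+1)/(4r+4)$. Under (C2′) the threshold is $(4r+1)/(8r+8)$.

If $s_k\asymp e^{-ck}$, then $\Lambda_n\asymp(\log n)/n$ and $\Psi_n\asymp n^{-4\nu/(1+2\nu)}$. A nearly parametric rate is therefore impossible for every $\nu<1/2$.

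## 5. Conclusion

The analogy between FSIR and FLR holds for the direction of an index, but its RKHS scale is a separate problem. Under the original assumptions the scale admits no rate. Under (C3) it can determine the minimax rate, and that rate depends on which fourth moment condition is imposed.

Theorem 3 is limited to polynomial decay. The tuning in Theorems 3 and 4 uses $\nu$ and the spectrum, and we do not address adaptation or $\nu>1/2$.

## Appendix: Proofs

The constants $c,C$ do not depend on $n$. Under (C3), constants and stochastic orders are uniform over the class. Auxiliary symbols are local to each subsection unless cited by equation number.

Since $\langle g_h,Z\rangle$ is a projection of $U_h$, we have $\|g_h\|_T\le1$, and similarly $\alpha_j\le1$. Under (C3), Jensen's inequality gives $\sigma_j^{-4\nu}\le\|T^{-\nu}f_j\|^2\le R^2$. Hence
$$c\le\sigma_j\le C,\qquad\|T^{-\nu}g_h\|\le C,\qquad c\le c_j^\top Gc_j\le C.\tag{A.1}$$
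For a fixed model satisfying (C1), these bounds hold with $\nu=0$.

### A.1 Theorem 1 and the upper bound in Theorem 3

Take $\nu\in[0,1/2]$ and $\lambda=n^{-2r/(q+1)}$, so that $\nu=0$ corresponds to Theorem 1. Put $S=T+\lambda I$ and $\mathcal N=\sum_ks_k/(s_k+\lambda)\asymp n^{1/(q+1)}$. Then $\mathcal N/n\asymp\lambda^{1+2\nu}$, and $\mathcal N^2/n\to0$ because $q>1$. By (C2),
$$E\|S^{-1/2}(T_n-T)S^{-1/2}\|_{HS}^2\le n^{-1}E\|S^{-1/2}Z\|^4\le\kappa\mathcal N^2/n\to0 .$$

Let $\hat g_h=(T_n+\lambda I)^{-1}\hat\mu_h$, $\varepsilon_h=U_h-\langle g_h,Z\rangle$ and $\zeta_h=n^{-1}\sum_i\varepsilon_{ih}Z_i$. Since $\hat\mu_h=T_ng_h+\zeta_h$,
$$S^{1/2}(\hat g_h-g_h)=\{I+o_p(1)\}S^{-1/2}(\zeta_h-\lambda g_h),\tag{A.2}$$
with $o_p(1)$ in operator norm. We have $E[\varepsilon_hZ]=0$ and $E\varepsilon_h^4\le C$, so $E\|S^{-1/2}\zeta_h\|^2\le C\mathcal N/n$. Also $\|S^{-1/2}g_h\|\le C\lambda^{\nu-1/2}$. Thus (A.2) is $O_p(\lambda^{1/2+\nu})$, and $\|\hat g_h\|=O_p(1)$.

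The matrix with entries $\langle\hat g_h,\hat\mu_{h'}\rangle/\sqrt{\hat p_h\hat p_{h'}}$ is symmetric. It equals $A+O_p(\lambda^{1/2+\nu})$, because
$$\langle\hat g_h,\hat\mu_{h'}\rangle-\langle g_h,\mu_{h'}\rangle=\langle\hat g_h,\hat\mu_{h'}-\mu_{h'}\rangle+\langle\hat g_h-g_h,Tg_{h'}\rangle .$$
By the eigengap, its $j$th eigenvector gives coefficients $\hat c_j=c_j+O_p(\lambda^{1/2+\nu})$ after a choice of sign. Moreover, $\hat f_j^\lambda=\pm\hat g/\|\hat g\|$ with $\hat g=\sum_h\hat c_{jh}\hat g_h$.

Let $g,\varepsilon,\zeta$ be the combinations of $g_h,\varepsilon_h,\zeta_h$ with coefficients $c_{jh}$. Then $g=\sqrt{\alpha_j}\theta_j$ and
$$\|S^{1/2}(\hat g-g)\|=O_p(\lambda^{1/2+\nu}).$$
This proves Theorem 1(iii). It also gives $\|\hat g-g\|^2=O_p(\lambda^{2\nu})$ and
$$|\langle g,\hat g-g\rangle|\le\|S^{-1/2}g\|\,\|S^{1/2}(\hat g-g)\|=O_p(\lambda^{2\nu}).$$
For $\nu>0$ we conclude that $L(\hat f_j^\lambda,f_j)=O_p(\lambda^{1+2\nu}+\lambda^{4\nu})=O_p(\lambda^{4\nu})$. This is the upper bound in Theorem 3.

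Now let $\nu=0$. Dominated convergence gives $\lambda\|S^{-1/2}g\|^2\to0$. By (A.2), $\|\hat g-g-S^{-1}\zeta\|=o_p(1)$, and also $\langle g,S^{-1}\zeta\rangle=o_p(1)$. With $W_n=\|S^{-1}\zeta\|=O_p(1)$, we get $\|\hat g\|^2=\alpha_j/\sigma_j^2+W_n^2+o_p(1)$. Therefore
$$L(\hat f_j^\lambda,f_j)=\sigma_j^2\{1-(1+\sigma_j^2W_n^2/\alpha_j)^{-1/2}\}^2+o_p(1).\tag{A.3}$$

Here $E\varepsilon=0$ and $E\varepsilon^2=1-\alpha_j$. Centering the sample would subtract $\bar Z\otimes\bar Z$ from $T_n$ and $\bar\varepsilon_h\bar Z$ from $\zeta_h$. Since $E\|S^{-1/2}\bar Z\|^2=\mathcal N/n$ and $\bar\varepsilon=o_p(1)$, the conclusions would be the same.

Write $\Theta=n^{-1}\|S^{-1}Z\|^2=\sum_k\omega_k\xi_k^2$, where $\omega_k=s_k/\{n(s_k+\lambda)^2\}$. Then $\max_k\omega_k\le1/(n\lambda)\to0$. A Riemann sum with mesh $1/(n\lambda)$ gives
$$\sum_k\omega_k\to\int_0^\infty\frac{y^{2r}}{(1+y^{2r})^2}\,dy=D_r .$$

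*Part (i).* The index has no atoms and $Y$ is discrete, so $P(\varepsilon=0)=0$. By (C2) and the Paley–Zygmund inequality, $P(\Theta\ge E\Theta/2)\ge1/(4\kappa)$. Hence $E[|\varepsilon|\Theta^{1/2}]\ge c$. Put $O_i=\varepsilon_iS^{-1}Z_i$. Symmetrization and Khintchine's inequality in Hilbert space give
$$EW_n\ge\frac cnE\Bigl(\sum_i\|O_i\|^2\Bigr)^{1/2}\ge\frac c{\sqrt n}E\|O_1\|=cE[|\varepsilon|\Theta^{1/2}]\ge c'.$$
Also $EW_n^2=E[\varepsilon^2\Theta]\le C$. A second use of Paley–Zygmund, with (A.3), proves (i).

*Part (ii).* Expand $W_n^2=n^{-2}\sum_{i,i'}\langle O_i,O_{i'}\rangle$. The variables $\xi_k^2-1$ are orthogonal with equal variances, so $E[\varepsilon^2\xi_k^2]\to E\varepsilon^2$ by Bessel's inequality. The diagonal part of $W_n^2$ therefore has mean tending to $(1-\alpha_j)D_r$. Its variance is at most $E[\varepsilon^4\Theta^2]/n\to0$.

Gaussian moments give $E[O_1\otimes O_1]\preceq CS^{-1}TS^{-1}$. The off-diagonal part thus has second moment at most $C\sum_k\omega_k^2\to0$. Now apply (A.3). The limit is positive because $\varepsilon\ne0$ almost surely. ∎

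### A.2 Theorem 2

Put $x_f=T^{1/2}f/\|f\|_T$. The total variation distance between $P_f$ and $P_{f'}$ is $\frac12\sum_hE|\pi_h(N)-\pi_h(N')|$, where $N,N'$ are jointly normal, standard, and have correlation $\langle x_f,x_{f'}\rangle$. Approximating $\pi_h$ in Gaussian $L_1$ by Lipschitz functions shows that this distance tends to zero as $x_{f'}\to x_f$. The same holds for any fixed number of observations.

For $0<b<1$, let $f^{(l)}$ be the unit vector proportional to $bf+\sqrt{1-b^2}\,\psi_l$. As $l\to\infty$, $T^{1/2}f^{(l)}\to bT^{1/2}f$. For fixed $n$, therefore,
$$\mathrm{TV}(P^n_{f^{(l)}},P_f^n)\to0,\qquad\|f^{(l)}\|_T\to b\|f\|_T,\qquad\|f^{(l)}-f\|^2\to2-2b.\tag{A.4}$$

*Part (i).* By (2.1), the larger of the risks at $f$ and $f^{(l)}$ is at least $\frac14(\|f\|_T-\|f^{(l)}\|_T)^2(1-\mathrm{TV})$. Take $f=\psi_1$, let $l\to\infty$, and then let $b\to0$.

For the upper bound, choose $h$ with $a=E[N\pi_h(N)]\ne0$, and let $k=\lceil\sqrt n\rceil$. Set
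$$\hat x=\sum_{l\le k}s_l^{-1/2}\langle\hat\mu_h,\psi_l\rangle\psi_l,\qquad\hat f=\tfrac12\sqrt{s_1}\,T^{-1/2}\hat x/\|\hat x\| .$$
Then $E\|\hat x-ax_f\|^2\le k/n+s_{k+1}/\|f\|_T^2$. Fix $\eta>0$. Uniformly over $\|f\|_T\ge\eta$,
$$L^{1/2}\le\bigl|\tfrac12\sqrt{s_1}-\|f\|_T\bigr|+o_p(1)\le\tfrac12\sqrt{s_1}+o_p(1).$$
For the remaining $f$, $L^{1/2}\le\frac12\sqrt{s_1}+\eta$. The loss is bounded and $\eta$ is arbitrary, which proves (i).

*Part (ii).* The set in question lies in the union over integers $m$ of
$$F_m=\{f:\ P_f(L(\hat f_n,f)>m\epsilon_n)\le1/3\text{ for all }n\ge m\}.$$
Each $F_m$ is closed, by continuity in total variation and Fatou's lemma.

Suppose $f$ is an interior point of $F_m$. For $b$ near one, (A.4) shows that $f^{(l)}\in F_m$ for all large $l$. Fix $n\ge m$ with $2\sqrt{m\epsilon_n}<(1-b)\|f\|_T$. For large $l$, (2.1) makes the events $\{L(\hat f_n,f)\le m\epsilon_n\}$ and $\{L(\hat f_n,f^{(l)})\le m\epsilon_n\}$ disjoint. Each has probability at least $2/3$ under its own law, which contradicts (A.4). ∎

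### A.3 A common setting for the remaining lower bounds

In A.3–A.5, the $\psi_k$ are the eigenfunctions of $T_0$, we write $e=\psi_M$, and $\rho>0$ is a sufficiently small constant. Fix $k_0>M$ with $s_{k_0}\le s_M/2$.

Our predictors have the form $Z=T_0^{1/2}\xi$. The sequence $\xi$ has invertible covariance and is standard Gaussian apart from finitely many coordinates, which have finite fourth moments. Polar decomposition gives a unitary $W$ with $K^{1/2}\Gamma_0^{1/2}W=T_0^{1/2}$. Thus $X=\Gamma_0^{1/2}W\xi$ realizes $Z$, has a positive definite covariance, and satisfies $E\|X\|^4<\infty$.

For a small, finitely supported $u=\sum_{l\ge k_0}u_l\psi_l$, put
$$x(u)=\sqrt{1-\|u\|^2}\,e+u,\qquad\theta_u=T_0^{-1/2}x(u),\qquad\sigma(u)=1/\|\theta_u\| .$$
Then
$$\sigma(u)^{-2}=\frac1{s_M}+\sum_lu_l^2\Bigl(\frac1{s_l}-\frac1{s_M}\Bigr),\qquad\|T_0^{-\nu}\sigma(u)\theta_u\|^2\le s_M^{-2\nu}+s_M\sum_l\frac{u_l^2}{s_l^{1+2\nu}}.\tag{A.5}$$
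Each bracket in the first sum is at least $1/(2s_l)$. Call $u$ *admissible* if the last sum is at most $C\rho^2$. For small $\rho$, admissibility implies the source condition, and differences in $\sigma(u)$ are comparable to differences in $\sigma(u)^{-2}$.

We construct single-index models with a centered response $Y^0=\pm1$ whose correlation with the index lies in $[1/2,1]$. In all of them, $\xi_1,\ldots,\xi_{M-1}$ are standard normal and independent of everything else.

To obtain the prescribed $M,H,j$, set $Y_j=Y^0$ and let the other members of $Y_1,\ldots,Y_M$ be the signs of $\xi_1,\ldots,\xi_{M-1}$. Choose centered orthonormal functions $a_1,\ldots,a_M$ for the uniform law on $\{1,\ldots,H\}$. Draw $Y=h$ with probability
$$H^{-1}\Bigl\{1+H^{-1/2}\sum_{l\le M}4^{-l}a_l(h)Y_l\Bigr\}.$$
Then $p_h=1/H$. Computing $V$ shows that the $M$ indices are its generalized eigendirections, with $\alpha_l=16^{-l}t_l^2/H$. Here $t_l\in[1/2,1]$ is the correlation of $Y_l$ with its index, so the gaps are at least $\gamma$. The randomization is the same under all hypotheses and cannot increase distances between them. It therefore suffices to treat $(Z,Y^0)$.

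### A.4 The lower bound in Theorem 3

Let $d=\lceil n^{1/(q+1)}\rceil$ and $x=\rho\sqrt{d/n}$. Since $q>1$, we have $x^2d\to0$. Throughout, $n$ is large.

*Step 1: a rotation that acts like a shear.* With sums over $d<l\le2d$, put
$$v=\frac1{\sqrt d}\sum_l\psi_l,\qquad v^+=\frac1{\sqrt d}\sum_l\frac{s_M}{s_M-s_l}\psi_l,\qquad J=x\{e\otimes(v^+-v)-v^+\otimes e\}.$$
Then $1\le\|v^+\|\le2$. The only nonzero entries of $T_0^{1/2}JT_0^{-1/2}$ are at $(M,l)$ and $(l,M)$. They have opposite signs and common modulus $xd^{-1/2}\sqrt{s_Ms_l}/(s_M-s_l)$. This operator is skew, so $O=T_0^{1/2}\exp(J)T_0^{-1/2}$ is orthogonal.

Choose a unit vector $w\perp v$, supported on the same block, with $v^+\in\mathrm{span}(v,w)$. Let $F$ be the space with ordered basis $(e,w,v)$. On $F$, factor $\exp(J)=\Omega Q^*$, with $\Omega$ upper triangular with positive diagonal and $Q$ orthogonal. Extend both by the identity on $F^\perp$.

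This factorization of $3\times3$ matrices is smooth near the identity. Splitting $J$ into a triangular part and a skew part gives
$$\Omega=I-x\,e\otimes v+O(x^2),\qquad Q=I+x(v^+\otimes e-e\otimes v^+)+O(x^2).\tag{A.6}$$

*Step 2: the two models.* Let $\epsilon=\min\{1,(\kappa-3)/96\}$ and $D=\epsilon d$. Take the following independent variables:

- a uniform sign $Y^0$;
- a Bernoulli variable $\chi$ with mean $D^{-2}$;
- standard normal variables $N_1,N_2$;
- a variable $\eta\in[0.9,1.1]$ with $E\eta^2=1$, whose fixed density has an infinitely differentiable square root on $\mathbb R$.

Let $\xi$ have coordinates $\Delta_\chi(Y^0\eta,N_1,N_2)^\top$ on $F$, where
$$\Delta_0=\mathrm{diag}\bigl(\sqrt{D/(D+1)},\,1,\,0\bigr),\qquad\Delta_1=\mathrm{diag}\bigl(\sqrt D,\,1,\,D\bigr).$$
On $F^\perp$, let $\xi$ be standard Gaussian and independent of these variables. Then $\xi$ has identity covariance and $Y^0=\mathrm{sign}(\xi_M)$. Also $E[\xi|\xi_M]=\xi_Me$ and $E|\xi_M|\ge1/2$. Define
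$$P_0:\ Z=T_0^{1/2}\xi,\qquad\qquad P_1:\ Z=T_0^{1/2}\Omega\xi=OT_0^{1/2}Q\xi .$$
Both are single-index models with index $\xi_M$, and both satisfy the linearity condition. Under $P_1$ the covariance is $OT_0O^*$, which has exactly the eigenvalues $(s_k)$. The standardized scores are $Q\xi$, and the direction is $OT_0^{-1/2}Qe$.

*Step 3: condition (C2).* In either model a score has the form $\langle b,\xi\rangle$ with $\|b\|=1$. By (A.6), $|\langle b,v\rangle|\le d^{-1/2}+Cx\le2d^{-1/2}$. Put $t=\langle b,e\rangle$. Given $(\chi,Y^0,\eta)$, the score is normal with mean $t\xi_M$ and variance at most $1-t^2+4\epsilon D\chi$.

We have $E\xi_M^4\le3$, $E[\xi_M^2D\chi]=1$, $E[D\chi]\le1$ and $E[(D\chi)^2]=1$. The fourth moment of the score is thus at most
$$3t^4+6t^2(1-t^2+4\epsilon)+3\{(1-t^2)^2+8\epsilon+16\epsilon^2\}\le3+96\epsilon\le\kappa .$$

*Step 4: separation.* By (A.6), $Qe=\sqrt{1-\|u\|^2}\,e+u$, where $u$ is supported on the block and $x/2\le\|u\|\le3x$. The rotation $O$ changes neither the scale nor the source norm, so (A.5) applies. The vector $u$ is admissible, because $x^2d^q\le C\rho^2$. The two values of $\sigma^{-2}$ differ by at least
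$$c\,x^2d^{2r}\ge c\rho^2n^{-4r\nu/(q+1)} .$$

*Step 5: the models cannot be distinguished.* Suppose a random vector $\zeta$ of fixed dimension has a density $\varphi$ whose square root is a Schwartz function. The map $\Sigma\mapsto|\det\Sigma|^{-1/2}\sqrt{\varphi}(\Sigma^{-1}\cdot)$ is then continuously differentiable into $L_2$ near $I$. So the Hellinger distance between the laws of $\zeta$ and $\Sigma\zeta$ is at most $C\|\Sigma-I\|$ for $\Sigma$ near $I$.

Reveal $\chi$ and condition on $(\chi,Y^0)$. The components on $F^\perp$ are independent of the rest and have the same law in both models.

If $\chi=0$, the third coordinate on $F$ vanishes in both models, because $\Omega$ is triangular. The first two coordinates are transformed by $I+O(x^2)$. The squared Hellinger distance is at most $Cx^4$.

If $\chi=1$, we compare $\zeta=(Y^0\eta,N_1,N_2)^\top$ with $\Delta_1^{-1}\Omega\Delta_1\zeta$. Conjugation multiplies the entries $(1,2)$, $(1,3)$ and $(2,3)$ of $\Omega$ by $D^{-1/2}$, $D^{1/2}$ and $D$. By (A.6), the resulting matrix is within $C(x\sqrt D+x^2D)\le Cx\sqrt D$ of $I$.

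Averaging over $(\chi,Y^0)$, the squared Hellinger distance between $P_0$ and $P_1$ is at most
$$C(x^4+D^{-2}x^2D)\le Cx^2/d=C\rho^2/n .$$
For small $\rho$, $\mathrm{TV}(P_0^n,P_1^n)\le1/3$. Le Cam's two-point inequality, Step 4 and (2.1) complete the proof. ∎

### A.5 The lower bounds in Theorem 4

The sequence $v_k$ is increasing. The maxima defining $\Lambda_n$ and $\Psi_n$ are therefore attained in $\{k_1,k_1+1\}$ and $\{k_2,k_2+1\}$, respectively. Both $k_1$ and $k_2$ tend to infinity. From $s_l\le\mathrm{tr}(T_0)/l$ we get $k_1/n\le C/k_1$ and $k_2^3/n^2\le Cv_{k_2}\le C$. Together with the definitions, this gives
$$k_1\le Cn^{1/2},\qquad k_2\le Cn^{2/3},\qquad s_{k_1},s_{k_2}\ge n^{-1/(1+2\nu)}.\tag{A.7}$$

Let $Z$ be Gaussian with covariance $T_0$. Put $Y^*=\langle\theta_u,Z\rangle+N$, with $N$ an independent standard normal variable, and $Y^0=\mathrm{sign}(Y^*)$. The correlation of $Y^0$ with the index is $\pi^{-1/2}>1/2$. We may reveal $Y^*$. The Kullback–Leibler divergence between the samples for $u$ and $u'$ is then $n\|x(u)-x(u')\|^2/2$. We use the standard testing inequalities in Tsybakov (2009, Chapter 2).

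*The term $\Lambda_n$.* Let $k$ attain this maximum, and take $u_l=\pm\rho\sqrt{\Lambda_n/k}$ for $k_0\le l\le k$. These vectors are admissible and share one scale. Their divergences are at most $2\rho^2k$. The Varshamov–Gilbert lemma supplies $e^{ck}$ of them with pairwise losses at least $c\rho^2\Lambda_n$. Fano's inequality gives the bound for $f_j$.

Now let $k$ attain $\Psi_n$. Write $v_k=a+b$, with $a=n^{-2}\sum_{l\le k}s_l^{-2}$ and $b=s_k^{2\nu-1}/n$. It suffices to prove the lower bounds $\min(s_k^{4\nu},b)$ and $\min(s_k^{4\nu},a)$ for the scale.

*The term $b$.* Compare $u=y\psi_k$ with $u'=(y+y')\psi_k$, where $y=\rho s_k^{1/2+\nu}$ and $y'=\min(y,\rho n^{-1/2})$. Both are admissible, and the divergence is at most $\rho^2$. By (A.5), the values of $\sigma^{-2}$ differ by at least $yy'/s_k=\rho^2\min(s_k^{2\nu},\sqrt b)$. The two-point inequality applies.

*The term $a$.* We use the random sign method of Ingster (1993). Put $t=\rho^2\min(s_k^{2\nu},\sqrt a)$. Compare $u=0$ with the uniform mixture over
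$$u_l=\pm\{t/(n^2as_l)\}^{1/2},\qquad k_0\le l\le k .$$
For large $n$, $t/2\le\sum_lu_l^2/s_l\le t$. These vectors are thus admissible, and they raise $\sigma^{-2}$ by a common amount of at least $t/4$. Since $k\le n$, we also have $n\|u\|^4\le n^2\sum_lu_l^4\le\rho^4$.

For two such vectors, put $y=\langle x(u)-e,x(u')-e\rangle$ and $z=\|x(u)-e\|^2$. Then $|y|\le z\le2\|u\|^2$ and $y\le\langle u,u'\rangle+\|u\|^4$. Under the null law, the product of their likelihood ratios for one observation has mean
$$E\exp\{\langle x(u)-e,\xi\rangle\langle x(u')-e,\xi\rangle\}=\{(1-y)^2-z^2\}^{-1/2}\le e^{y+2z^2}\le e^{\langle u,u'\rangle+9\|u\|^4}.$$
Raise this to the power $n$ and average over the signs. The chi-square divergence of the mixture from the null law is at most
$$\exp\Bigl(9n\|u\|^4+\tfrac12n^2\sum_lu_l^4\Bigr)-1\le e^{10\rho^4}-1 .$$
For small $\rho$ the total variation distance is at most $1/3$. This proves the bound for $\sigma_j$, and (2.1) transfers it to $f_j$. ∎

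### A.6 The upper bounds in Theorem 4

*Step 1: the estimated subspace.* Let $\bar T=E\hat T$. By (C2′) and the Cauchy–Schwarz and Markov inequalities, $T/2\preceq\bar T\preceq T$.

We use Lemma 1 of Oliveira (2010), which is dimension free and holds in a separable Hilbert space. For i.i.d. vectors with $\|W_i\|\le a$ and $\|E[W_1\otimes W_1]\|\le1$, it gives
$$P\Bigl(\Bigl\|\frac1m\sum_iW_i\otimes W_i-E[W_1\otimes W_1]\Bigr\|\ge\frac12\Bigr)\le4m^2e^{-m/(80a^2)} .$$
Apply it to the truncated $Z_i$ multiplied by $(\bar T+\delta I)^{-1/2}$, where $\delta=n^{-1/(1+\nu)}$ and $a^2=C/\delta$. With probability tending to one,
$$\tfrac14(T+\delta I)\preceq\hat T+\delta I\preceq2(T+\delta I).$$
From now on, condition on a first part of the sample for which this holds.

Let $k\in\{k_1,k_2\}$, $\mathcal V=\mathrm{span}(\hat\psi_1,\ldots,\hat\psi_k)$ and $t=s_{k+1}+\delta$. By (A.7), $\delta/s_k\to0$, so $t\le2s_k$ for large $n$. The min–max principle then gives $\hat s_l\ge s_l/5$ for $l\le k$, and $\hat s_{k+1}+\delta\le2t$. Hence
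$$\tfrac13\langle v,\hat Tv\rangle\le\|v\|_T^2\le5\langle v,\hat Tv\rangle\quad(v\in\mathcal V),\qquad\|v\|_T^2\le8t\|v\|^2\quad(v\perp\mathcal V).\tag{A.8}$$

*Step 2: approximation error.* Let $P$ be the orthogonal projection onto $\mathcal V$, and let $\Pi$ be the $T$-orthogonal projection onto $\mathcal V$. Let $g$ be one of the $g_h$. Splitting its eigenexpansion after $k$ terms and using (A.1), we write
$$g=T^{1/2}y+z,\qquad\|y\|\le Cs_k^{\nu-1/2},\qquad\|z\|\le Cs_{k+1}^\nu .$$
Put $b^2=s_{k+1}^{2\nu}+\delta s_k^{2\nu-1}$. Then $\sqrt t\,\|y\|+\|z\|\le Cb$.

By (A.8), $\|(I-P)T^{1/2}\|\le\sqrt{8t}$. It follows that $\|g-Pg\|\le Cb$ and $\|g-Pg\|_T\le C\sqrt t\,b$. By Pythagoras, the last bound also holds for $\|g-\Pi g\|_T$ and $\|\Pi g-Pg\|_T$. Since $\|v\|_T^2\ge s_k\|v\|^2/15$ on $\mathcal V$, we obtain $\|g-\Pi g\|\le Cb$.

If $\bar g=T^{1/2}\bar y+\bar z$ is also one of the $g_h$, then
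$$|\langle\bar g,g-\Pi g\rangle|\le\|\bar y\|\,\|g-\Pi g\|_T+\|\bar z\|\,\|g-\Pi g\|\le Cb^2 .$$
Using $\delta s_k^{2\nu-1}\le\delta^{2\nu}$ and $\delta^{1+2\nu}\le1/n$, we conclude that
$$\|g-\Pi g\|_T^2\le C\Bigl(s_{k+1}^{1+2\nu}+\frac1n\Bigr),\qquad\bigl(\langle\Pi g,\Pi\bar g\rangle-\langle g,\bar g\rangle\bigr)^2\le Cb^4\le C(s_{k+1}^{4\nu}+v_k).\tag{A.9}$$
Finally, $\|B^{1/2}T^{1/2}\|^2\le5$, $\|B\|\le5/s_k$ and $b^2\le2s_k^{2\nu}$. Therefore
$$\|B^{1/2}\Pi g\|\le C\|y\|+Cs_k^{-1/2}b\le Cs_k^{\nu-1/2}.\tag{A.10}$$

*Step 3: the recursion.* Write $g_h^{(i)}-\Pi g_h=B^{1/2}e_i$ with $e_i\in\mathcal V$. Put $W=B^{1/2}Z$, $\varepsilon=U_h-\langle\Pi g_h,Z\rangle$ and $\eta_i=9/(i+i_0)$. Then $E[\varepsilon W]=0$ and $E\varepsilon^4\le C$. By (A.8), $\Sigma=E[W\otimes W]$ has spectrum in $[1/3,5]$ on $\mathcal V$. Recursion (2.3) becomes
$$e_i=e_{i-1}+\eta_i(\varepsilon_i-\langle e_{i-1},W_i\rangle)W_i=(I-\eta_i\Sigma)e_{i-1}+\eta_i\zeta_i ,$$
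where $\zeta_i$ is a martingale difference. By (C2′), its conditional covariance has operator norm at most $C+50\kappa\|e_{i-1}\|^2$.

Let $a_i=\|E[e_i\otimes e_i]\|$, so that $E\|e_i\|^2\le ka_i$ and $a_0\le3$. Since $\eta_i\le1/(153\kappa k)$,
$$a_i\le\{(1-\eta_i/3)^2+50\kappa k\eta_i^2\}a_{i-1}+C\eta_i^2\le\Bigl(1-\frac3l\Bigr)a_{i-1}+\frac C{l^2},\qquad l=i+i_0 .$$
Multiply by $l(l-1)(l-2)$ and sum over $i$. By (A.7), this gives $a_m\le C(k^3/m^3+1/m)\le C/n$. The final error $r_h=g_h^{(m)}-\Pi g_h$ therefore satisfies
$$E[r_h\otimes r_h]\preceq CB/n.\tag{A.11}$$

*Step 4: assembling the estimator.* For $k=k_1$, (A.11) gives $E\|r_h\|_T^2\le Ck_1/n$. The definition of $k_1$ implies that $k_1/n$ and $s_{k_1+1}^{1+2\nu}$ are at most $\Lambda_n$. With (A.9),
$$\|\tilde g_h-g_h\|_T^2=O_p(\Lambda_n).$$

For $k=k_2$, the errors $r'_h$ and $r''_{h'}$ from the second and third parts are independent. By (A.10) and (A.11),
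$$E\langle r'_h,r''_{h'}\rangle^2\le\frac{C\,\mathrm{tr}B^2}{n^2}\le Cv_{k_2},\qquad E\langle\Pi g_h,r''_{h'}\rangle^2+E\langle r'_h,\Pi g_{h'}\rangle^2\le Cv_{k_2}.$$
Both $v_{k_2}$ and $s_{k_2+1}^{4\nu}$ are at most $\Psi_n$. With (A.9), $\|\tilde G-G\|^2=O_p(\Psi_n)$.

Given the first two parts, (2.4) has variance $O_p(1)$ by (C2′), and its mean is
$$\langle g_h,Tg_{h'}\rangle-\langle\tilde g_h-g_h,T(\tilde g_{h'}-g_{h'})\rangle .$$
Since $\Lambda_n\le(k_1+1)/n\le Cn^{-1/2}$, we get $\tilde A=A+O_p(n^{-1/2})$. By the gaps in (C3), $\alpha_j$ and, up to sign, $c_j$ are estimated with error $O_p(n^{-1/2})$. Also $\Psi_n\ge c/n$.

The denominators in (2.2) are bounded away from zero by (A.1). Hence $(\tilde\sigma_j-\sigma_j)^2=O_p(\Psi_n)$ and $L(\tilde f_j,f_j)=O_p(\Lambda_n+\Psi_n)$. ∎
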